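\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\VASS}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prune}{Prune}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\Top}{Top}

\title{A Short Proof that Coverability in 1-VASS with\\ Disequality Tests is in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-dimensional vector addition system with states (1-VASS) is a weighted graph in which the running total along a path must stay nonnegative. Disequality tests also forbid an explicitly listed finite set of totals at each vertex. Almagor, Cohen, P\'erez, Shirmohammadi and Worrell proved that coverability (control-state reachability) and unboundedness in this model are decidable in polynomial time, with all numbers written in binary. We give a shorter, self-contained proof of their theorem. The algorithm is a forward search that keeps polynomially many configurations in each round. Its correctness rests on one counting inequality for arithmetic progressions of counter values.
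\end{abstract}

\section{Introduction}

This paper concerns the following question about a graph with integer weights, written in binary. Can one walk from a given vertex to another so that the running total is never negative and never takes a value forbidden at the current vertex? This is the coverability problem for 1-VASS with disequality tests. Almagor, Cohen, P\'erez, Shirmohammadi and Worrell~\cite[Theorem~19]{ACPSW} showed that it is decidable in polynomial time, as is the question whether the total can grow without bound. We give a simpler proof of both statements.

The theorem is sensitive to the kind of test allowed. With binary updates, control-state reachability is NP-complete under equality tests~\cite{HKOW} and PSPACE-complete under inequality tests~\cite{FJ}. Without tests it is in $\mathrm{NC}^2$, by a separate result of~\cite{ACPSW} that we do not revisit, and even in $\mathrm{AC}^1$~\cite{SSZ}. For disequality tests we know of no proof other than the original. Chistikov, Leroux, Sinclair-Banks and Waldburger~\cite{CLSW} use the theorem as a black box. They also repair one of its steps: the original selects an optimal positive simple cycle through each state that has one, which is NP-hard, and they substitute cycles of bounded length~\cite[Remark~4.4]{CLSW}.

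The difficulty is that runs may need exponential length, while a larger counter value need not be better than a smaller one. The proof in~\cite{ACPSW} builds a set of unbounded configurations backwards, in stages. It controls the gaps in each stage by a partial injection between sets that spread over several residue classes (Lemmas~12 and~13 and Proposition~15 there). It also needs two path-shortening results (Propositions~10 and~17) and a subroutine for bounded-length reachability (Proposition~18), which is run on a decomposition of each stage.

Three changes remove most of this work. First, we select just enough states to meet all positive cycles, each with a cycle that never takes the counter below its starting value. The rest of the graph then has no positive cycle. Second, instead of bounding the length of a path in that part of the graph, we erase its cycles of weight divisible by a number $d$. However long the result is, each test blocks at most one of its translates by multiples of $d$. Third, we prove that the useful configurations fill a fixed proportion of suitable arithmetic progressions of \emph{every} difference $d$, up to an additive error (Proposition~\ref{prop:density}). This statement passes directly through an induction and replaces the analysis of gaps. It yields a pruning rule that bounds both the width and the depth of a forward search.

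Several ideas are taken from~\cite{ACPSW}: the reduction to unboundedness, chains and the induction on their number, and the pigeonhole argument on residue classes. Corollary~\ref{cor:holes} is our counterpart of their Proposition~15. Our pruning rule adapts the one in their Proposition~18, and is in the spirit of representative families~\cite{Monien}. Rotating a cycle to its lowest point is the device behind the classical cycle lemma~\cite{DM}. Density along arithmetic progressions also appears in the work of Shakiba, Sinclair-Banks and Zetzsche~\cite{SSZ}, who use it to classify target sets for systems without tests. The only results we use without proof are the Bellman--Ford algorithm and K\H{o}nig's lemma.

\section{Definitions}

\paragraph{One-Dimensional VASS and Disequality Tests.}
Let $\NN=\{0,1,2,\ldots\}$. A \emph{1-VASS with disequality tests} $\VASS=(Q,D,\Delta,w)$ consists of a finite directed graph with \emph{states} $Q$ and \emph{transitions} $\Delta$, weights $w:\Delta\to\mathbb{Z}$, and a cofinite set $D_q\subseteq\NN$ for each state $q$. The input lists the members of each $\NN\setminus D_q$, and all numbers are in binary. Paths may repeat states. The \emph{weight} of a path is the sum of the weights of its transitions. A \emph{cycle} is a nonempty path that ends where it starts, and it is \emph{simple} if it has no other repetition.

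A \emph{configuration} at the state $q$ is a pair $y=(q,z)$ with \emph{counter value} $z\in\NN$. It is a \emph{guard} if $z\notin D_q$. We write $y+a$ for $(q,z+a)$. Order and congruence of configurations refer to their counter values, and apply only to configurations at the same state.

There is a \emph{step} from $(q,z)$ to $(q',z+w(q,q'))$ if $(q,q')\in\Delta$, the new counter value is nonnegative, and $(q,z)$ is not a guard. Thus a step may enter a guard but cannot leave one. A \emph{valid run} is a possibly empty sequence of steps whose last configuration is not a guard either.

\paragraph{Coverability and Unboundedness.}
Given $\VASS$ and states $s,t$, the \emph{Coverability Problem} is to decide whether some valid run leads from $(s,0)$ to a configuration at $t$. A configuration is \emph{unbounded} if valid runs lead from it to infinitely many configurations. As there are finitely many guards, it makes no difference to allow all sequences of steps here. Given $\VASS$ and $s$, the \emph{Unboundedness Problem} is to decide whether $(s,0)$ is unbounded. By the following lemma, proved in Appendix~\ref{app:reduction}, it suffices to treat the latter.

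\begin{lemma}\label{lem:reduction}
The Coverability Problem reduces in polynomial time to the Unboundedness Problem.
\end{lemma}

\section{Unboundedness in Polynomial Time}

Fix $\VASS$ and $s$, and let $n$ be the number of states plus the number of guards. In particular, there are fewer than $n$ guards. We begin by choosing the cycles to be iterated.

\begin{lemma}\label{lem:cycles}
In polynomial time one can compute a set $Q_+\subseteq Q$ and, for each $q\in Q_+$, a simple cycle $\gamma_q$ starting at $q$, of weight $W_q>0$, such that
\begin{enumerate}
\item no prefix of $\gamma_q$ has negative weight, and
\item every cycle that avoids $Q_+$ has weight at most $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $Q_+=\emptyset$. While the subgraph induced by $Q\setminus Q_+$ has a positive cycle, find a simple one by the Bellman--Ford algorithm. Let $q$ be the last state of a prefix of least weight. Rotate the cycle to start at $q$, so that all its prefixes have nonnegative weight. Call the result $\gamma_q$ and add $q$ to $Q_+$.
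\end{proof}

We call the members of $Q_+$ \emph{pump states}. Section~\ref{sec:rank} assigns a rank to each configuration, finite exactly when the configuration is unbounded. Section~\ref{sec:density} shows that raising the counter at a pump state $q$ by a multiple of $W_q$ seldom raises the rank. Section~\ref{sec:algorithm} derives the algorithm.

\subsection{Chains and Ranks}\label{sec:rank}

Let $y$ be a configuration at a pump state $q$. Following $\gamma_q$ from $y$ keeps the counter nonnegative. If it meets a guard before its final configuration, we call $y$ a \emph{stop}. Otherwise it gives a sequence of steps from $y$ to $y+W_q$, which we treat as a single move and call a \emph{pump}. Since $\gamma_q$ is simple, each guard causes at most one stop at $q$. So there are fewer than $n$ stops at $q$.

Divide the configurations at $q$ into residue classes modulo $W_q$, and cut each class just after each of its stops. The pieces are called \emph{chains}. Pumps lead from any member of a chain to all its larger members, and never leave the chain. A chain is finite exactly when it ends in a stop. Hence there are fewer than $n$ finite chains at $q$, and fewer than $n^2$ in total. In particular:
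\begin{equation}\label{eq:classes}
\text{of any $n$ configurations at $q$ that are distinct modulo $W_q$, one is in an infinite chain.}
\end{equation}

A \emph{witness} for a configuration $y$ is a finite sequence of moves, each a step or a pump, from $y$ to a member of an infinite chain. It \emph{visits} $y$ and the configuration after each move, but not the configurations passed inside a pump. The \emph{cost} of a sequence of moves is its number of steps; pumps are free. Let $\rank(y)$ be the least cost of a witness for $y$, or $\infty$ if there is none. A witness of this cost is \emph{optimal}. The configurations of rank $0$ are the members of infinite chains. Since pumps are free,
\begin{equation}\label{eq:monotone}
\rank(y)\le\rank(y')\quad\text{whenever $y\le y'$ lie in the same chain.}
\end{equation}
The routine proof of the next statement is in Appendix~\ref{app:rank}.

\begin{proposition}\label{prop:rank}
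A configuration is unbounded if and only if its rank is finite.
\end{proposition}

\begin{example}\label{ex:running}
Let $M\ge2$ be even. Take a state $s$ with a loop of weight $1$, a state $p$ with a loop of weight $2$, a transition from $s$ to $p$ of weight $-M$, and guards $(s,2M)$ and $(p,2M)$. Both states are pump states, and the finite chains are $\{s\}\times\{0,1,\ldots,2M\}$ and $\{p\}\times\{0,2,\ldots,2M\}$. A run from $(s,0)$ to an infinite chain needs more than $M$ transitions. Yet $(s,0)$ has rank $1$: pump to $(s,2M-1)$ and step to $(p,M-1)$. Note also that $(p,1)$ is unbounded, while none of the $M$ larger configurations $(p,2),(p,4),\ldots,(p,2M)$ is.
\end{example}

\subsection{The Density of Low-Rank Configurations}\label{sec:density}

We first show that a run between consecutive visits to pump states can be imitated from almost all higher starting points.

\begin{lemma}\label{lem:shift}
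Suppose that $u$ leads to $v$ in $\ell$ steps, with no configuration strictly between the first and the last at a pump state. For every $d\ge1$ there is $e\in\NN$ such that, for all $j\in\NN$ with fewer than $n$ exceptions, $u+jd$ leads to $v+(j+e)d$ in at most $\ell$ steps.
\end{lemma}

\begin{proof}
Consider the underlying path. As long as two non-final positions carry the same state and enclose a weight divisible by $d$, erase the cycle between them. This cycle avoids $Q_+$, so its weight is at most $0$. Erasing it therefore raises all later counter values by a nonnegative multiple of $d$. Ignoring guards, the resulting path takes $u$ to some $v+ed$ with $e\in\NN$ and keeps the counter nonnegative. It thus takes $u+jd$ to $v+(j+e)d$ by steps, unless it meets a guard at a non-final position.

Suppose that the same guard is met in this way from $u+jd$ and from $u+j'd$. The two positions carry the same state and enclose a weight divisible by $d$. So they coincide, and $j=j'$. Hence each guard causes at most one exception.
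\end{proof}

A \emph{$d$-window over $y$} is a set $\{y+jd: j\in J\}$, where $J$ is a finite, possibly empty, interval of $\NN$. The following inequality is the core of the proof. Its idea is that a member of a window can usually either imitate a witness for $y$ from above, or, if it is in the right residue class, join the witness by pumping.

\begin{proposition}\label{prop:density}
Let $y$ be a configuration at a pump state, with a witness of cost at most $r$ that visits at most $k$ finite chains. For every $d\ge1$, every $d$-window $P$ over $y$ has at least
\[
\frac{|P|}{n}-2nk-1
\]
members of rank at most $r$.
\end{proposition}

\begin{proof}
Let $q$ be the state of $y$, let $C$ be its chain, and put $W=W_q$. We first observe:
\begin{quote}
$(*)$ Among any $n$ consecutive members of $P$, one is in an infinite chain or is congruent to $y$ modulo $W$.
\end{quote}
If they are distinct modulo $W$, this is~\eqref{eq:classes}. Otherwise $W$ divides $cd$ for some $0<c<n$, and one of them is $y+jd$ with $j$ a multiple of $c$.

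We now use induction on $k$. If $C$ is infinite, both alternatives in $(*)$ give rank $0$, so at least $|P|/n-1$ members have rank $0$. This covers the case $k=0$.

Suppose that $C$ is finite. Let $u$ be the last configuration in $C$ that the witness visits, and let $v$ be the next one it visits at a pump state. The moves from $u$ to $v$ are all steps, say $\ell$ of them. The rest of the witness is a witness for $v$ of cost at most $r-\ell$ that visits at most $k-1$ finite chains. Split $P$ into $P_1=\{x\in P:x<u\}$ and $P_2=\{x\in P:x\ge u\}$.

\smallskip\noindent\emph{The part below $u$.}
A member of $P_1$ that is congruent to $y$ modulo $W$ lies between $y$ and $u$, hence in $C$. By~\eqref{eq:monotone} its rank is at most $\rank(u)\le r$. So by $(*)$ at least $|P_1|/n-1$ members of $P_1$ have rank at most $r$.

\smallskip\noindent\emph{The part from $u$ upwards.}
As $y\equiv u\pmod W$, there is $b\in\NN$ with $y+bW\equiv u\pmod d$. Take the least such $b$. Then the numbers $iW$ with $0\le i<b$ are distinct modulo $d$. A member $x$ of $P_2$ can pump $b$ times unless $x+iW$ is a stop for one of these $i$. All members of $P_2$ are congruent modulo $d$, so the stop determines $i$, and hence $x$. Thus at most $n-1$ members fail.

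The translate $P_2+bW$ is a $d$-window over $u$. The map $u+jd\mapsto v+(j+e)d$ of Lemma~\ref{lem:shift} sends it bijectively to a $d$-window $P'$ over $v$, with at most $n-1$ further failures. So all but at most $2n-2$ members of $P_2$ reach their image in $P'$ at cost at most $\ell$. By induction, at least $|P_2|/n-2n(k-1)-1$ members of $P'$ have rank at most $r-\ell$. Hence at least $|P_2|/n-2nk+1$ members of $P_2$ have rank at most $r$.

\smallskip
Adding the two counts proves the claim.
\end{proof}

For general $d$ we cannot expect more than a proportion. In Example~\ref{ex:running}, only half of the $1$-window $\{p\}\times\{1,\ldots,2M\}$ over $(p,1)$ has finite rank. For $d=W_q$, however, monotonicity along chains leaves only polynomially many exceptions. From now on let $K=3n^5$.

\begin{corollary}\label{cor:holes}
Let $y$ be a configuration of finite rank at a pump state $q$. At most $K-n$ of the configurations $y+jW_q$, $j\in\NN$, have larger rank than $y$.
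\end{corollary}

\begin{proof}
Those of larger rank lie in the at most $n-1$ finite chains at $q$. By~\eqref{eq:monotone}, those in any one chain form a $W_q$-window $P$ over $y$. Proposition~\ref{prop:density}, with $r=\rank(y)$ and $k=n^2$, gives $0\ge|P|/n-2n^3-1$. So $|P|\le3n^4$, and the total is at most $3n^4(n-1)\le K-n$.
\end{proof}

\subsection{Pruning and Deciding Unboundedness}\label{sec:algorithm}

Let $X$ be a finite set of configurations and let $p$ be a pump state. A configuration $y\in X$, at any state, is \emph{$p$-dominated} if $X$ contains $K$ larger configurations at the same state that are either all congruent to $y$ modulo $W_p$, or pairwise distinct modulo $W_p$. Define
\[
\Prune(X)=\{y\in X:\text{for some $p\in Q_+$, $y$ is not $p$-dominated}\}.
\]
This set is computable in polynomial time: for each $y$ and $p$, count the larger members in the residue class of $y$, and count the residue classes that contain a larger member.

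\begin{lemma}\label{lem:prune}
For every finite set $X$ of configurations:
\begin{enumerate}
\item $|\Prune(X)|\le n^2K^2$;
\item if $y\in X$ has finite rank and every $x\in X$ with $x>y$ has larger rank than $y$, then $y\in\Prune(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item~1, fix a state $q$ and a pump state $p$. Of any $K+1$ members of $X$ at $q$ that are all congruent, or pairwise distinct, modulo $W_p$, the least is $p$-dominated. So the members at $q$ that are not $p$-dominated occupy at most $K$ classes, with at most $K$ in each. Now sum over $q$ and $p$.

For Item~2, follow an optimal witness for $y$ to its first configuration $v$ at a pump state, say $p$. This takes $\ell\ge0$ steps, and $\rank(y)=\ell+\rank(v)$. Suppose that $y$ is $p$-dominated by $y+a_1,\ldots,y+a_K$.

If all $a_i$ are multiples of $W_p$, apply Lemma~\ref{lem:shift} with $d=W_p$. More than $K-n$ of the $y+a_i$ lead, in at most $\ell$ steps, to distinct configurations $v+jW_p$ with $j\in\NN$. By Corollary~\ref{cor:holes}, one of these has rank at most $\rank(v)$.

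If the $a_i$ are distinct modulo $W_p$, apply Lemma~\ref{lem:shift} with $d=1$. For more than $K-n\ge n$ indices $i$, the configuration $y+a_i$ leads to $v+a_i+e$ in at most $\ell$ steps. By~\eqref{eq:classes}, one of these endpoints has rank $0$.

In both cases some $y+a_i$ has rank at most $\rank(y)$, contrary to the hypothesis.
\end{proof}

The same lemma bounds the number of rounds that a search will need. Let $L=2n^4K^3$.

\begin{proposition}\label{prop:short}
Every finite rank is at most $L$.
\end{proposition}

\begin{proof}
Take an optimal witness of cost $r$. Let $y_r$ be its first configuration, and let $y_{r-1},\ldots,y_0$ be the configurations just after its successive steps. By optimality, $\rank(y_i)=i$. In particular, none of $y_r,\ldots,y_1$ is in an infinite chain.

A finite chain contains at most $K$ of the $y_i$. Indeed, by~\eqref{eq:monotone} the lowest of them has the least rank, and Corollary~\ref{cor:holes} bounds the number of the others. So fewer than $n^2K$ of $y_r,\ldots,y_1$ are at pump states. They cut the remaining terms into at most $n^2K$ blocks of consecutive terms.

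Each block $X$ is joined by steps outside $Q_+$, where there is no positive cycle. So of two members at the same state, the larger comes earlier and has larger rank. Lemma~\ref{lem:prune} now gives $X=\Prune(X)$ and $|X|\le n^2K^2$. Hence $r\le n^2K+n^4K^3\le L$.
\end{proof}

For a finite set $S$ of configurations, let $\Post(S)$ be the set of configurations reached from $S$ by one step. If $S$ meets no infinite chain, form $\Top(S)$ as follows. Keep the members of $S$ that are not at pump states. Replace each other member $y$ by the $K$ largest configurations $x\ge y$ in its chain, or by all of them if there are fewer. The algorithm is:
\begin{quote}
Set $S:=\{(s,0)\}$, and repeat the following $L+1$ times.\\
\hspace*{1.5em}If $S$ meets an infinite chain, answer ``unbounded'' and halt.\\
\hspace*{1.5em}Otherwise set $S:=\Prune(\Post(\Top(S)))$.\\
Answer ``bounded''.
\end{quote}

\begin{theorem}\label{thm:main}
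For 1-VASS with disequality tests, with forbidden values listed explicitly and all numbers in binary, both unboundedness and coverability can be decided in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to show that the algorithm is correct and runs in polynomial time. Every member of $S$ is reached from $(s,0)$ by steps, so the answer ``unbounded'' is always correct.

Conversely, let $(s,0)$ be unbounded. Its rank is at most $L$ by Propositions~\ref{prop:rank} and~\ref{prop:short}. We show that each update lowers the least rank $r$ in $S$, so that rank $0$ appears after at most $L$ updates.

Let $y\in S$ have rank $r$, where $0<r<\infty$. If $y$ is not at a pump state, put $u=y$. Otherwise let $u$ be the largest member of the chain of $y$ with rank at most $r$. By Corollary~\ref{cor:holes}, fewer than $K$ members of that chain exceed $u$. In both cases $u\in\Top(S)$ and $0<\rank(u)\le r$. By the choice of $u$, an optimal witness for $u$ cannot begin with a pump, so it begins with a step. Thus $\Post(\Top(S))$ has a member of rank less than $r$. Among its members of least rank, take one with the largest counter value. It survives pruning by Item~2 of Lemma~\ref{lem:prune}, as required.

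It remains to bound the running time. The set $S$ always has at most $n^2K^2$ members. The stops are obtained by subtracting prefix weights of the cycles $\gamma_q$ from the values of guards. The chain of a configuration $y$ at $q\in Q_+$ ends at the least stop $x\ge y$ with $x\equiv y\pmod{W_q}$, and is infinite if there is no such stop. Finally, no stop exceeds the largest value $G$ of a guard (take $G=0$ if there is none). So all counter values computed are at most $G+(L+1)\max|w|$ and have polynomially many bits. Each of the $L+1$ rounds therefore takes polynomial time.
\end{proof}

\section{Conclusion}

A pruned forward search decides unboundedness, and hence coverability, for 1-VASS with disequality tests in polynomial time. The constants were chosen to keep the argument short, and we claim no improvement in running time over~\cite{ACPSW}. The proof repeatedly exchanges a configuration for a larger one, so it does not extend directly to reaching a prescribed configuration. That problem is NP-hard and belongs to $\mathrm{coNP}^{\mathrm{NP}}$~\cite{CLSW}.

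\appendix

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

We use the construction of~\cite[Lemma~1]{ACPSW}. If the graph has no path from $s$ to $t$, output a fixed negative instance. Otherwise keep only the states that have a path to $t$. Add a new state $t'$ without guards, a transition from $t$ to $t'$ of weight $0$, and a loop on $t'$ of weight $1$.

A valid run from $(s,0)$ to $t$ uses only states that were kept, and it can continue to $t'$ and loop there. So it makes $(s,0)$ unbounded in the new system. Conversely, suppose that $(s,0)$ is unbounded in the new system. Then it reaches arbitrarily large counter values at some state $q$. Fix a path from $q$ to $t'$. From a large enough value, this path keeps the counter nonnegative and above all guards. So a valid run from $(s,0)$ reaches $t'$. Its part before the first visit to $t'$ is a valid run of $\VASS$ that ends at $t$. \qed

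\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

A configuration of finite rank reaches an infinite chain, where it can pump forever, so it is unbounded.

Conversely, let $y$ be unbounded. Each configuration has finitely many successors. By K\H{o}nig's lemma there is therefore an infinite sequence of steps from $y$ through pairwise distinct configurations. Suppose that it meets no infinite chain. The finite chains have finitely many members in total, so the sequence eventually avoids $Q_+$. From then on, by Item~2 of Lemma~\ref{lem:cycles}, successive visits to the same state have strictly decreasing counter values. This is impossible, since some state is visited infinitely often. Hence the sequence meets an infinite chain, and $y$ has finite rank. \qed

\end{document}
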